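# Necessary and sufficient conditions for iterated logarithm laws of partially self-normalized sums of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the partial sums of independent centered random variables with finite variances. Let $V_n^2$ be the sum of their squares, and suppose that $B_n^2=EV_n^2\to\infty$. For $S_n/W_n$, where $W_n^2=(V_n^2+2B_n^2)/3$, we give necessary and sufficient conditions for the law of the iterated logarithm, the Kolmogorov–Erdős integral test and the Darling–Erdős theorem. They are three growth conditions on one function built from truncated moments of the summands. The first also characterizes the sequences for which $S_n/B_n$ and $S_n/V_n$ are both asymptotic to $(2\log\log B_n)^{1/2}$ along a common random subsequence. This is a converse, in joint form, to the self-normalized law of Jing, Shao and Wang. For Rademacher series with arbitrary coefficients, the three criteria apply to the classical normalization.

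*AMS subject classifications.* Primary 60F15; secondary 60F05, 60G50, 60G70.

## 1. Introduction

Consider independent random variables $X_1,X_2,\dots$ such that $EX_i=0$ and $0<EX_i^2<\infty$. Write
$$S_n=\sum_{i=1}^nX_i,\qquad B_n^2=\sum_{i=1}^nEX_i^2,\qquad V_n^2=\sum_{i=1}^nX_i^2,$$
and suppose that $B_n\to\infty$. Put $\log t=\ln\max(t,e)$, $\ell(t)=\log\log t$ and $\ell_n=\ell(B_n^2)$.

Three classical theorems describe the large values of $S_n/B_n$ with increasing precision. Kolmogorov (1929) proved the law of the iterated logarithm (LIL)
$$\limsup_{n\to\infty}\frac{S_n}{B_n\sqrt{2\ell_n}}=1\quad\text{a.s.}\tag{1.1}$$
when $\|X_n\|_\infty=o(B_n\ell_n^{-1/2})$. When $\|X_n\|_\infty=O(B_n\ell_n^{-3/2})$, Feller (1943) proved the Kolmogorov–Erdős test: for positive nondecreasing $\phi$, the probability $P(S_n\ge B_n\phi(B_n^2)\text{ i.o.})$ is 0 or 1 according as
$$J(\phi)=\int_1^\infty\phi(t)e^{-\phi^2(t)/2}\,\frac{dt}t$$
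is finite or infinite. Darling and Erdős (1956) obtained a Gumbel limit for $\max_{k\le n}S_k/B_k$; see Einmahl and Mason (1989) for martingales.

For identically distributed summands the sharp hypotheses are known. The quantity $\ell(t)EX_1^2I_{\{|X_1|>t\}}$ should be bounded for the integral test and should tend to zero for the Darling–Erdős theorem [Feller (1946), Bai (1989), Einmahl (1989)]. For general summands, the $o$ in Kolmogorov's condition cannot be replaced by $O$ [Marcinkiewicz and Zygmund (1937), Weiss (1959)], but the condition is far from necessary. The general criteria of Martikainen and Petrov (1977) and Klass and Tomkins (1984) involve series of tail probabilities of the sums themselves.

Self-normalization weakens the sufficient conditions. Jing, Shao and Wang (2003, Theorem 4.1) showed that
$$\limsup_{n\to\infty}\frac{S_n}{V_n\sqrt{2\ell_n}}=1\quad\text{a.s.}\tag{1.2}$$
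under a bound on $\max_{i\le n}EX_i^2$ and the Lindeberg-type condition
$$B_n^{-2}\sum_{i=1}^nEX_i^2I_{\{|X_i|>\varepsilon B_n/\sqrt{\ell_n}\}}\to0\qquad\text{for every }\varepsilon>0.\tag{1.3}$$
They also gave an example in which (1.2) holds and (1.1) fails. For the connection between $V_n/B_n$ and (1.1), see Egorov (1990). Self-normalized versions of the finer theorems were obtained by Griffin and Kuelbs (1991) and Csörgő, Szyszkowicz and Wang (2003) for identically distributed summands. Sasai, Miyabe and Takemura (2019) proved a self-normalized integral test for martingales under an increment bound of Feller's type.

The form of (1.3) suggests a question: does it have a converse, as Lindeberg's condition does? The obstacle is that departures from normality can move (1.1) and (1.2) in either direction, so that their effects may cancel. However, skewness acts on the two ratios in opposite ways. The leading corrections to their logarithmic tail probabilities at $x$ are $1/6$ and $-1/3$ times $x^3B_n^{-3}\sum EX_i^3$ [see, e.g., Gao, Shao and Shi (2022)]. We therefore study
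$$Z_n=S_n/W_n,\qquad W_n^2=\tfrac13V_n^2+\tfrac23B_n^2 .$$

This normalizer is due to Delyon (2009), who showed that $\exp(bS_n-b^2W_n^2/2)$ is a supermartingale; see also Bercu and Touati (2019). Upper bounds of iterated logarithm type then follow by the method of mixtures [Robbins and Siegmund (1970), de la Peña, Klass and Lai (2004)]. Our starting point is that the logarithm of the mean of this supermartingale is comparable, from both sides, to minus a sum of truncated moments. No cancellation can occur in that sum. We show that the same sum controls boundary crossing from above and from below, and so obtain necessary and sufficient conditions for all three limit theorems for $Z_n$. No boundedness, symmetry or regularity of $B_n$ is assumed.

The lower bound uses likelihood ratios at a stopping time, a device from sequential analysis [see Lerche (1986)]. It works without higher moments because the overshoot of $Z_n^2$ is bounded by a constant. That observation adapts inequality (5.7) of Jing, Shao and Wang (2003).

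Section 2 contains the main results. Section 3 applies them to (1.1) and (1.2), and Section 4 to symmetric summands. Section 5 derives the main results, except the Darling–Erdős theorem, from two propositions. After some lemmas in Section 6, the propositions are proved in Sections 7 and 8, and the Darling–Erdős theorem in Section 9.

## 2. Main results

The assumptions in the first paragraph of Section 1 are in force unless stated otherwise. Let
$$\chi(u)=\min(u^2,u^4),\qquad b_t=\sqrt{\ell(t)/t},\qquad n(t)=\min\{n\ge1:B_n^2\ge t\},$$
and define
$$\Gamma(t)=\sum_{i=1}^{n(t)}E\chi(b_tX_i),\qquad H(T)=\int_1^Te^{-\Gamma(t)}\,\frac{dt}t .$$
Thus $H(T)\le\ln T$, and $H(T)$ measures the logarithmic length of the set of scales $t\le T$ at which the summands are small. Condition (1.3) is equivalent to $\Gamma(t)=o(\ell(t))$; see Section 3. For $c>0$ put
$$J_c(\phi)=\int_1^\infty\phi(t)\exp\{-\phi^2(t)/2-c\,\Gamma(t)\}\,\frac{dt}t .$$

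**THEOREM 2.1.** *There is an absolute constant $A_0\ge1$ with the following property. If $\phi$ is positive and nondecreasing, and $\phi^2(t)\ge\ell(t)$ for all large $t$, then*
$$P\big(Z_n\ge\phi(B_n^2)\text{ i.o.}\big)=\begin{cases}0,&\text{if }J_{1/A_0}(\phi)<\infty,\\ 1,&\text{if }J_{A_0}(\phi)=\infty.\end{cases}$$

The gap between $1/A_0$ and $A_0$ does not affect the following criteria. Let
$$\beta=\limsup_{T\to\infty}\frac{\ln H(T)}{\ell(T)}\in[0,1],\qquad\Lambda=\limsup_{n\to\infty}\frac{Z_n}{\sqrt{2\ell_n}} .$$

**THEOREM 2.2.** *For an absolute constant $A$,*
$$(1-\beta)/A\le1-\Lambda\le A(1-\beta)\quad\text{a.s.}\tag{2.1}$$
*In particular, $\Lambda=1$ a.s. if and only if $\beta=1$.*

For $T\ge B_1^2$ define
$$M_T=\sqrt{2\ell(T)}\max_{n:\,B_n^2\le T}Z_n-2\ell(T)-\tfrac12\ln\ell(T)+\tfrac12\ln(4\pi).$$

**THEOREM 2.3.** *If $\phi$ is positive and nondecreasing and $J(\phi)<\infty$, then $P(Z_n\ge\phi(B_n^2)\text{ i.o.})=0$. Moreover, the following are equivalent:*

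(i) $\liminf_{T\to\infty}H(T)/\ln T>0$;

(ii) *$P(Z_n\ge\phi(B_n^2)\text{ i.o.})=1$ for every positive nondecreasing $\phi$ with $J(\phi)=\infty$;*

(iii) *$M_T$ is bounded in probability as $T\to\infty$.*

**THEOREM 2.4.** *For every real $y$,*
$$\liminf_{T\to\infty}P(M_T\le y)\ge\exp(-e^{-y}).\tag{2.2}$$
*Moreover, as $T\to\infty$ along any given sequence, the following are equivalent:*

(i) $H(T)/\ln T\to1$;

(ii) *$P(M_T\le y)\to\exp(-e^{-y})$ for every $y$;*

(iii) *$P(M_T\le y)\to\exp(-e^{-y})$ for some $y$.*

Lyapunov ratios give simple sufficient conditions.

**COROLLARY 2.1.** *Let $2<p\le4$ and $L_n=\ell_n^{p/2}B_n^{-p}\sum_{i\le n}E|X_i|^p$. Then $Z_n$ obeys the LIL if $L_n=o(\ell_n)$, the integral test if $L_n=O(1)$, and the Darling–Erdős theorem if $L_n=o(1)$.*

In particular, $\|X_n\|_\infty=O(B_n/\ell_n)$ suffices for the integral test for $Z_n$, whatever the skewness. For identically distributed summands the criteria reduce to the conditions of Feller and Einmahl.

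**COROLLARY 2.2.** *Let the $X_i$ be identically distributed. Then $Z_n$ obeys the integral test if and only if $\ell(t)EX_1^2I_{\{|X_1|>t\}}=O(1)$. It obeys the Darling–Erdős theorem if and only if this quantity is $o(1)$.*

**REMARK 2.1.** The function $H$ does not change when any of the $X_i$ are replaced by $-X_i$. Hence each of the three limit theorems for $Z_n$ implies the same theorem for $-Z_n$, and for every deterministic change of signs of the summands.

**REMARK 2.2.** The weight $1/3$ cannot be changed. For every other convex combination of $V_n^2$ and $B_n^2$, even the bound $\Lambda\le1$ can fail; see Proposition 3.1.

**REMARK 2.3.** For general summands we do not claim a criterion for (1.1) alone or (1.2) alone. For example, normal summands with $EX_n^2\sim B_n^2/\ell_n$ satisfy (1.1), although $\Gamma\asymp\ell$ and hence $\beta<1$.

## 3. An application to the standardized and self-normalized laws

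The condition $\beta=1$ has a meaning that does not refer to $W_n$.

**THEOREM 3.1.** *If $\beta=1$, then almost surely there is a subsequence along which*
$$\frac{S_n}{B_n\sqrt{2\ell_n}}\to1\qquad\text{and}\qquad\frac{S_n}{V_n\sqrt{2\ell_n}}\to1.\tag{3.1}$$
*If $\beta<1$, then almost surely there is none, and in fact*
$$\limsup_{n\to\infty}\frac{S_n}{\max(B_n,V_n)\sqrt{2\ell_n}}<1\quad\text{a.s.}$$

PROOF. The second assertion follows from (2.1), since $W_n\le\max(B_n,V_n)$. For the first, set
$$W_{n,\kappa}^2=W_n^2+\kappa(V_n^2-B_n^2)+6\kappa^2B_n^2 .$$
We show in the proof of Theorem 2.1 that, for an absolute $\kappa_0>0$ and $|\kappa|\le\kappa_0$,
$$\limsup_{n\to\infty}S_n/(W_{n,\kappa}\sqrt{2\ell_n})\le1\quad\text{a.s.}\tag{3.2}$$
By Theorem 2.2, almost surely $Z_n/\sqrt{2\ell_n}\to1$ along some subsequence. Along it, $\liminf W_{n,\kappa}^2/W_n^2\ge1$ for all rational $|\kappa|\le\kappa_0$. Using both signs of $\kappa$ and $B_n^2\le3W_n^2/2$, we get $\limsup|V_n^2-B_n^2|/W_n^2\le9|\kappa|$ for $\kappa\neq0$. Hence $V_n/B_n\to1$ along the subsequence, which gives (3.1). □

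As a consequence, the hypothesis on $\max_{i\le n}EX_i^2$ in the theorem of Jing, Shao and Wang can be dropped.

**COROLLARY 3.1.** *Condition (1.3) implies (1.2).*

PROOF. Condition (1.3) gives $EX_n^2=o(B_n^2)$, so $B_{n(t)}^2\sim t$. For $0<\varepsilon<1$,
$$\varepsilon^2u^2I_{\{|u|>\varepsilon\}}\le\chi(u)\le\varepsilon^2u^2+u^2I_{\{|u|>\varepsilon\}}.$$
The right inequality shows that (1.3) implies $\Gamma=o(\ell)$. The left one, with $t=B_n^2$, gives the converse. Thus $\beta=1$, and Theorem 3.1 yields the lower bound in (1.2).

For the upper bound it suffices, by Theorem 2.2, to show that $\liminf V_n/B_n\ge1$ a.s. Let $0<\varepsilon<1/2$ and $\zeta_i=X_i^2I_{\{|X_i|\le\varepsilon^2B_n/\sqrt{\ell_n}\}}$. For large $n$,
$$\sum_{i\le n}E\zeta_i\ge(1-\varepsilon)B_n^2,\qquad\sum_{i\le n}E\zeta_i^2\le\varepsilon^4B_n^4/\ell_n .$$
Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, Chernoff's method gives
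$$P\big(V_n^2\le(1-2\varepsilon)B_n^2\big)\le\exp\{-\ell_n/(2\varepsilon^2)\}\le e^{-2\ell_n}.$$
Apply the Borel–Cantelli lemma along $n((1+\varepsilon)^k)$, use the monotonicity of $V_n$, and let $\varepsilon\to0$. □

**PROPOSITION 3.1.** *For each $\theta\in[0,1]$ other than $1/3$, there is a sequence satisfying our standing assumptions for which*
$$\limsup_{n\to\infty}\frac{S_n}{\{2(\theta V_n^2+(1-\theta)B_n^2)\ell_n\}^{1/2}}>1\quad\text{a.s.}$$

PROOF. Choose $p\in(0,1)$ with $(\theta-1/3)(1-2p)<0$, and put $v=p(1-p)$. Let $k(h)$ be the relative entropy of Bernoulli$(p+h)$ with respect to Bernoulli$(p)$. Taylor's formula gives
$$h^2/(2k(h))=v+(1-2p)h/3+O(h^2).$$
We can therefore fix a small $h>0$ and a number $L$ with
$$2\{v+\theta(1-2p)h\}/h^2<L<1/k(h).$$

Let the $j$th block of summands consist of $N_j=\lceil L\log j\rceil$ independent copies of $j!(\xi-p)$, where $\xi$ is Bernoulli$(p)$. By Stirling's formula, this block has exactly $\lceil(p+h)N_j\rceil$ successes with probability $j^{-Lk(h)+o(1)}$. Almost surely this happens for infinitely many $j$. At the ends of those blocks the earlier blocks are negligible, and
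$$S_n\sim j!N_jh,\qquad B_n^2\sim j!^2N_jv,\qquad V_n^2\sim j!^2N_j\{v+(1-2p)h\},\qquad\ell_n\sim\log j.$$
The square of the ratio in question then tends to $Lh^2/(2\{v+\theta(1-2p)h\})>1$. □

## 4. An application to symmetric summands

Let $\varepsilon_i$ be independent symmetric signs, and let $X_i=a_i\varepsilon_i$ with $a_i>0$ and $\sum a_i^2=\infty$. Then $W_n=V_n=B_n$ and $\Gamma(t)=\sum_{i\le n(t)}\chi(a_ib_t)$. Theorems 2.2–2.4 thus become statements about the classical ratio.

**THEOREM 4.1.** *For such a Rademacher series, $S_n/B_n$ obeys*

(a) *the LIL if and only if $\limsup\ln H(T)/\ell(T)=1$;*

(b) *the Kolmogorov–Erdős test if and only if $\liminf H(T)/\ln T>0$;*

(c) *the Darling–Erdős theorem, as $T\to\infty$, if and only if $H(T)/\ln T\to1$.*

Suppose, for instance, that $a_n\sim cB_n\ell_n^{-\alpha}$ with $c,\alpha>0$. Then $\Gamma\asymp\min(\ell,\ell^{2-2\alpha})$, and the three conditions become $\alpha>1/2$, $\alpha\ge1$ and $\alpha>1$.

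The LIL can also hold when the summands are large at almost all scales. Let $a_1=1$. Put $a_n=1$ if $\ln B_{n-1}^2$ lies in one of the intervals $[2^j,2^j+2^j/j]$, and $a_n=B_{n-1}$ otherwise. Then $\Gamma(t)\to0$ when $\ln t$ runs through the right halves of these intervals, and $\Gamma(t)\to\infty$ when $\ln t$ stays at distance at least 1 from them. Hence $\beta=1$ while $H(T)=o(\ln T)$. So (1.1) holds, but the integral test and Lindeberg's condition both fail.

Conditioning gives a result for $S_n/V_n$ that needs no moments.

**COROLLARY 4.1.** *Let the $X_i$ be independent and symmetric, with no moment assumption, and let $V_n\to\infty$ a.s. Define $\hat\beta$ as $\beta$, with $\Gamma(t)$ replaced by $\sum_{i\le\nu(t)}\chi(b_tX_i)$, where $\nu(t)=\min\{n:V_n^2\ge t\}$. Then, up to a null set,*
$$\Big\{\limsup_{n\to\infty}\frac{S_n}{V_n\sqrt{2\ell(V_n^2)}}=1\Big\}=\{\hat\beta=1\}.$$

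PROOF. Condition on $(|X_i|)$, discard the zero terms, and apply (2.1). □

## 5. Proof of the main results

From now on $A$ stands for positive absolute constants, not necessarily equal. Put
$$D_n(b)=\sum_{i=1}^nE\chi(bX_i),\qquad H_c(T)=\int_1^Te^{-c\Gamma(t)}\frac{dt}t,\qquad w(t)=\phi(t)e^{-\phi^2(t)/2}.$$
Then $\Gamma(t)=D_{n(t)}(b_t)$ and $D_n(b)\le b^2B_n^2$. We shall often use
$$D_n(b)\le D_n(cb)\le c^4D_n(b)\qquad(c\ge1).$$
Also $w\le1$, and $w$ is nonincreasing where $\phi\ge1$. The next two propositions bound the probabilities of crossing and of not crossing a boundary.

**PROPOSITION 5.1.** *Let $I_t=\{n:t\le B_n^2\le4t\}$. There is an absolute constant $R\ge1$ such that, for $t>0$ and $x\ge1$,*
$$P(Z_n\ge x\text{ and }W_n^2>Rt\text{ for some }n\in I_t)\le2e^{-2x^2},\tag{5.1}$$
$$P(Z_n\ge x\text{ for some }n\in I_t)\le Ax\exp\{-x^2/2-D_{n(t)}(x/\sqrt t)/A\}.\tag{5.2}$$
*For an absolute $\kappa_0>0$ and $|\kappa|\le\kappa_0$, inequality (5.2) without the term in $D_{n(t)}$ also holds for $S_n/W_{n,\kappa}$.*

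**PROPOSITION 5.2.** *Let $\phi$ be positive and nondecreasing, and let $\tau=\inf\{n\ge m:Z_n\ge\phi(B_n^2)\}$, with $B_\infty=\infty$. Suppose that $t_1>t_0\ge\max(A,B_m^4)$ and that $\ell\le\phi^2\le4\ell$ on $[\sqrt{t_0},2t_1]$. Then*
$$P(B_\tau^2>t_1)\le\frac A{\sqrt{\ell(t_0)}}+A\Big(\int_{t_0}^{t_1}w(2t)e^{-A\Gamma(t)}\frac{dt}t\Big)^{-1}.\tag{5.3}$$

PROOF OF THEOREM 2.1. Let $A_0\ge1$ exceed the constants in (5.2) and (5.3).

Suppose that $J_{1/A_0}(\phi)<\infty$. Consider the random set of $t\ge1$ such that $Z_n\ge\phi(t)$ for some $n\in I_t$. For large $t$ we have $\phi(t)/\sqrt t\ge b_t$. Hence, by (5.2), this set has finite expected measure with respect to $dt/t$. If $B_n^2\ge4$ and $Z_n\ge\phi(B_n^2)$, the set contains $[B_n^2/4,B_n^2]$. Almost surely this can happen for only finitely many $n$. The same argument for $S_n/W_{n,\kappa}$, with $\phi^2=2s\ell$ and $s>1$, proves (3.2).

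Suppose next that $J_{A_0}(\phi)=\infty$. By the first part, $Z_n<2\sqrt{\ell_n}$ eventually a.s. We may thus replace $\phi$ by $\min(\phi,2\sqrt\ell)$, which keeps the integral infinite. Since $w$ is bounded and eventually nonincreasing, $\int^\infty\{w(t)-w(2t)\}\,dt/t<\infty$. The integral in (5.3) therefore tends to infinity with $t_1$. Letting $t_1\to\infty$ and then $t_0\to\infty$, we obtain $P(\tau=\infty)=0$ for every $m$. □

PROOF OF THEOREM 2.2. Let $\delta=1-\beta$. By integration by parts, $\int_1^\infty(\log t)^{-r}\,dH(t)$ converges for $r>\beta$ and diverges for $0\le r<\beta$. Put $\phi_s=\sqrt{2s\ell}$ for $s\ge1/2$.

Distinguishing whether or not $e^{\Gamma(t)}>(\log t)^{\delta/2}$, we find
$$e^{-\Gamma(t)/A_0}\le(\log t)^{-\delta/(2A_0)}+(\log t)^{\delta/2}e^{-\Gamma(t)}.$$
Hence $J_{1/A_0}(\phi_s)<\infty$ for $s>1-\delta/(2A_0)$. It follows that $\Lambda\le1-\delta/(4A_0)$ a.s.

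If $\delta<\eta<1/(6A_0)$, then in the same way
$$e^{-\Gamma(t)}\le(\log t)^{-2\eta}+(\log t)^{2A_0\eta}e^{-A_0\Gamma(t)}.$$
Multiply by $(\log t)^{\eta-1}$ and integrate against $dt/t$. The left side has an infinite integral, and the first term on the right has a finite one. Thus $J_{A_0}(\phi_s)=\infty$ for $s=1-3A_0\eta$. Letting $\eta\downarrow\delta$ gives $\Lambda\ge1-3A_0\delta$ a.s.

Finally, let $\delta\ge1/(6A_0)$. The upper bound applied to $(-X_i)$ shows that $\Lambda\ge-1$, so $1-\Lambda\le12A_0\delta$. □

For fixed $y$, let $x=x(T,y)$ be the value of $\max_{B_n^2\le T}Z_n$ for which $M_T=y$. Direct calculation shows that, as $T\to\infty$,
$$x^2\sim2\ell(T),\qquad xe^{-x^2/2}\ln T\to2\sqrt{2\pi}\,e^{-y}.\tag{5.4}$$

PROOF OF THEOREM 2.3. If $J(\phi)<\infty$, then $\phi\to\infty$ and $w(t)\ln t\le2\int_{\sqrt t}^tw(s)\,ds/s\to0$. So $\phi^2\ge\ell$ eventually, and Theorem 2.1 gives the first assertion.

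By Jensen's inequality and $e^{-\Gamma}\le1$, condition (i) is equivalent to the same condition for $H_c$, for any fixed $c>0$.

(i)⇒(ii). Let $J(\phi)=\infty$ and $\psi=\max(\phi,\sqrt\ell)$. Then $J(\psi)=\infty$. This is clear if $\psi=\phi$ eventually. Otherwise $\psi^2(t)=\ell(t)$ for arbitrarily large $t$, and $J(\psi)\ge e^{-\ell(t)/2}\ln t$ for those $t$. By (i), there are $c,C>0$ such that $H_{A_0}(T)\ge c\ln T-C$ for all $T\ge1$. The level sets of $\psi e^{-\psi^2/2}$ are intervals starting at 1. Integrating over the levels gives $J_{A_0}(\psi)\ge cJ(\psi)-C=\infty$. Now apply Theorem 2.1 to $\psi\ge\phi$.

(ii)⇒(i). If (i) fails, choose $T_j$ such that
$$\ln T_1\ge4,\qquad\ln T_{j+1}\ge2\ln T_j,\qquad H_{1/A_0}(T_j)\le2^{-j}\ln T_j .$$
Define $\phi\ge1$ by $w(t)=\sum_jI_{\{t\le T_j\}}/\ln T_j$. This is possible because the sum lies in $(0,1/2]$. The function $\phi$ is nondecreasing, and $w(t)\le2/\ln t$ shows that $\phi^2\ge\ell$ eventually. We have $J(\phi)=\infty$ and $J_{1/A_0}(\phi)\le1$. By Theorem 2.1, (ii) fails.

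(i)⇒(iii). The upper tail of $M_T$ is controlled by (2.2), which is proved in Section 9. Choose $c>0$ with $H_{A_0}(T)\ge2c\ln T$ for large $T$. Apply Proposition 5.2 with $m=1$, $t_0=T^c$, $t_1=T$ and $\phi\equiv x(T,y)$. By (5.4), $\limsup P(M_T<y)\le Ae^y/c$, and this tends to zero as $y\to-\infty$.

(iii)⇒(i). Integrate (5.2) against $dt/t$ over $[B_1^2/4,T]$. By (5.4),
$$P(M_T\ge y)\le C\{1+H_{1/A_0}(T)\}/\ln T$$
for large $T$, with $C$ independent of $T$. If (i) fails, then $M_T\to-\infty$ in probability along a sequence. □

PROOF OF COROLLARY 2.1. In each case $\sum_{i\le n}E|X_i|^p=o(B_n^p)$, so $B_{n(t)}^2\sim t$. Since $\chi(u)\le|u|^p$, we have $\Gamma(t)\le(1+o(1))L_{n(t)}$. Apply Theorems 2.2–2.4. □

PROOF OF COROLLARY 2.2. The function $r(s)=EX_1^2\min(1,X_1^2/s)/EX_1^2$ is nonincreasing, and $\Gamma(t)\sim\ell(t)r(t/\ell(t))$. Also
$$EX_1^2I_{\{|X_1|>s^{1/2}\}}\le r(s)EX_1^2\le s^{-1/2}EX_1^2+EX_1^2I_{\{|X_1|>s^{1/4}\}}.$$
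So the two moment conditions are equivalent to $\ell r=O(1)$ and $\ell r=o(1)$, and they imply $\Gamma=O(1)$ and $\Gamma=o(1)$, respectively.

Conversely, suppose that $H(T)\ge2c\ln T$ for large $T$. Then $\Gamma(t)\le\ln(1/c)$ for some $t\in[T^c,T]$, and the monotonicity of $r$ gives $\ell(T)r(T)=O(1)$. If $H(T)\sim\ln T$, then $\inf_{[\sqrt T,T]}\Gamma\to0$, and likewise $\ell(T)r(T)\to0$. □

## 6. Preliminary lemmas

We begin with the overshoot bound. Set $S_0=W_0=Z_0=0$.

**LEMMA 6.1.** *For $n\ge1$,*
$$(Z_n^+)^2\le(Z_{n-1}^+)^2+3\qquad\text{and}\qquad Z_n\le Z_{n-1}^++|X_n|/W_n .$$

PROOF. We have $S_n\le Z_{n-1}^+W_{n-1}+|X_n|$ and $W_n^2\ge W_{n-1}^2+X_n^2/3$. The first inequality follows by Cauchy–Schwarz, and the second on dividing by $W_n$. □

The first assertion of the next lemma is due to Delyon (2009) for $\kappa=0$, and is contained in Lemma A.1 of Bercu and Touati (2019) and its proof. We include the short argument.

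**LEMMA 6.2.** *Let $\alpha=1/3+\kappa$ and $\gamma=2/3-\kappa+6\kappa^2$. For an absolute $\kappa_0\in(0,1/12]$, all $|\kappa|\le\kappa_0$ and all real $u$,*
$$e^{u-\alpha u^2/2}\le1+u+\gamma u^2/2.\tag{6.1}$$
*Moreover,*
$$\chi(u)/A\le1+u+u^2/3-e^{u-u^2/6}\le A\chi(u).\tag{6.2}$$

PROOF. The derivative of $(1+u+\gamma u^2/2)e^{-u+\alpha u^2/2}$ is
$$u\{6\kappa^2+(\alpha-\gamma/2)u+\alpha\gamma u^2/2\}e^{-u+\alpha u^2/2}.$$
The quadratic in braces has discriminant $\kappa^2(9/4-8/3+O(\kappa))$, which is nonpositive for small $\kappa$. The minimum is thus at $u=0$, which proves (6.1). For $\kappa=0$ the inequality is strict when $u\ne0$. The middle term of (6.2) is asymptotic to $u^4/36$ at zero and to $u^2/3$ at infinity, so (6.2) follows. □

**LEMMA 6.3.** *Let $EU=0$, $\sigma^2=EU^2<\infty$, $d=E\chi(U)$ and $\xi=U-U^2/6$. Let $\tilde E$ denote expectation with density $e^\xi/Ee^\xi$. Then $d\le\sigma^2\le d+\sqrt d$, and*
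$$-Ad\le\ln Ee^\xi-\sigma^2/3\le-d/A,\tag{6.3}$$
$$\tilde Ee^{U^2/12}\le e^{A\sigma^2},\qquad\tilde EU^2\le A\sigma^2,\tag{6.4}$$
$$|\tilde EU-\sigma^2|\le A\sigma\sqrt d.\tag{6.5}$$

PROOF. The bounds on $\sigma^2$ follow by splitting at $|U|=1$ and using Cauchy–Schwarz. The upper bound in (6.3) follows from (6.2) and $\ln(1+v)\le v$. By Jensen's inequality, $Ee^\xi\ge e^{-\sigma^2/6}$. Together with $e^{u-u^2/12}\le1+u+Au^2$, this gives the first part of (6.4). Jensen's inequality then gives the second.

Suppose that $d>1$. Then $\sigma^2\le2d$, so $\ln Ee^\xi-\sigma^2/3\ge-\sigma^2/2\ge-d$. Also $|\tilde EU-\sigma^2|\le A\sigma+\sigma^2\le A\sigma\sqrt d$.

Suppose that $d\le1$. Then $\sigma^4\le4d\le4\sigma\sqrt d$ and $Ee^\xi\ge e^{-1/3}$. By (6.2), $Ee^\xi=1+\sigma^2/3+O(d)$. Taking logarithms gives the lower bound in (6.3). Finally,
$$|ue^{u-u^2/6}-u-u^2|\le A\min(u^2,|u|^3)=A|u|\sqrt{\chi(u)},$$
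so $EUe^\xi=\sigma^2+O(\sigma\sqrt d)$. Dividing by $Ee^\xi=1+O(\sigma^2)$ proves (6.5). □

Applying $\sigma^2\le d+\sqrt d$ to $U=b_tX_{n(t)}$, we see that
$$\Gamma(t)\le\ell(t)/4\quad\text{implies}\quad t\le B_{n(t)}^2\le2t.\tag{6.6}$$

We work on the sequence space, with $\mathcal F_n=\sigma(X_1,\dots,X_n)$. For $b>0$ let
$$Y_n(b)=\exp(bS_n-b^2W_n^2/2),\qquad\Psi_n(b)=EY_n(b).$$
By (6.3), $Y_n(b)$ is a supermartingale, $\Psi_n(b)$ is nonincreasing in $n$, and
$$e^{-AD_n(b)}\le\Psi_n(b)\le e^{-D_n(b)/A}.\tag{6.7}$$
Let $Q_b$ be the product measure with density $Y_n(b)/\Psi_n(b)$ on each $\mathcal F_n$, and let $E_b$ be its expectation. Let $\tau$ be a stopping time, and let $G\in\mathcal F_\tau$ be contained in $\{\tau<\infty\}$. Summing over the values of $\tau$ gives
$$E[Y_\tau(b);G]=E_b[\Psi_\tau(b);G].\tag{6.8}$$

**LEMMA 6.4.** *There is an absolute constant $K\ge1$ such that the following hold for $b>0$ and $x\ge2$.*

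(a) *If $bB_n\ge Kx$ and $D_n(b)\le b^2B_n^2/K$, then $Q_b(Z_n\le x)\le A/x^2$.*

(b) *If $\tau$ is a stopping time and $Z_\tau\ge x$ on $\{1/x<bB_\tau\le x/K\}$, then*
$$Q_b(bB_\tau\le x/K)\le P(bB_\tau\le1/x)+A/x .$$

PROOF. By (6.4), (6.5) and Cauchy–Schwarz,
$$|E_bS_n-bB_n^2|\le AB_n\sqrt{D_n(b)},\qquad\operatorname{Var}_bS_n\le AB_n^2,\qquad E_be^{b^2V_n^2/12}\le e^{Ab^2B_n^2}.$$

(a) If $K$ is large, then $E_bS_n\ge bB_n^2/2$. Chebyshev's inequality gives $Q_b(S_n\le bB_n^2/4)\le A/x^2$. By the exponential bound, $Q_b(W_n>A_1B_n)\le e^{-b^2B_n^2}$ for an absolute constant $A_1$. Outside these two events $Z_n>bB_n/(4A_1)\ge x$, provided $K\ge4A_1$.

(b) Let $j\ge0$ be the last index with $bB_j\le1/x$, where $B_0=0$. On $\mathcal F_j$, the relative entropy of $P$ with respect to $Q_b$ is
$$\ln\Psi_j(b)-E\ln Y_j(b)\le b^2B_j^2/2\le1/(2x^2).$$
Pinsker's inequality gives $Q_b(\tau\le j)\le P(\tau\le j)+1/x$.

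Now let $1/x<bB_n\le x/K$. If $K$ is large, then $E_bS_n\le AbB_n^2\le xB_n/4$. Since $W_n\ge3B_n/4$, the event $Z_n\ge x$ forces $S_n-E_bS_n\ge xB_n/2$. Divide these indices into at most $A\ln x$ groups, in each of which $B_n$ varies by a factor of at most 2. By Kolmogorov's inequality, each group contributes at most $A/x^2$. □

## 7. Proof of Proposition 5.1

By scaling, take $t=1$. We may assume that $I_1$ is nonempty. Its first element is $n(1)$; let $m$ be its last. We use the inequalities
$$V_n\le2W_n,\qquad B_n^2\le2W_n^2.\tag{7.1}$$

For (5.1) we truncate as in Lemma 8.1 of Jing, Shao and Wang (2003). Let $L=2e^{24}$, and put
$$N=\#\{i\le m:xX_i>L\},\qquad\hat X_i=X_iI_{\{xX_i\le L\}},\qquad\hat S_n=\sum_{i\le n}\hat X_i .$$
Since $EN\le4x^2/L^2$,
$$P(N>x^2/16)\le e^{-3x^2}Ee^{48N}\le\exp(-3x^2+e^{48}EN)\le e^{-2x^2}.$$
If $N\le x^2/16$ and $n\le m$, then $S_n\le\hat S_n+V_n\sqrt N\le\hat S_n+xW_n/2$. The event in (5.1) then forces $\max_{n\le m}\hat S_n\ge x\sqrt R/2$.

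Because $E\hat X_i\le0$ and $x\hat X_i\le L$, we have $Ee^{x\hat X_i}\le\exp(e^Lx^2EX_i^2)$. The maximal inequality for nonnegative supermartingales gives
$$P\Big(\max_{n\le m}\hat S_n\ge x\sqrt R/2\Big)\le\exp(-x^2\sqrt R/2+4e^Lx^2).$$
This is at most $e^{-2x^2}$ for a large absolute $R$, which proves (5.1).

For (5.2), put $D=D_{n(1)}(x)$, so that $D\le4x^2$. Consider the supermartingale
$$\bar Y_n=\int_{x/\sqrt R}^{3x}Y_n(b)\,db,\qquad n\ge n(1).$$
By (6.7), $E\bar Y_{n(1)}\le3xe^{-D/A}$. Suppose that $n\in I_1$, $Z_n\ge x$ and $W_n^2\le R$. Then the interval $[x/W_n,(x+1)/W_n]$ lies in the range of integration, and on it
$$Y_n(b)\ge\exp\{x^2/2-(bW_n-x)^2/2\}\ge e^{(x^2-1)/2}.$$
Thus $\bar Y_n\ge R^{-1/2}e^{(x^2-1)/2}$. By the maximal inequality, such an $n$ exists with probability at most $Axe^{-x^2/2-D/A}$. Adding (5.1), and noting that $e^{-2x^2}\le e^{-x^2/2-D/4}$, we obtain (5.2).

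For $|\kappa|\le\kappa_0$, the normalizer $W_{n,\kappa}$ satisfies (7.1). By (6.1), $\exp(bS_n-b^2W_{n,\kappa}^2/2)$ is a supermartingale with mean at most 1. The same proof therefore gives the last assertion. □

## 8. Proof of Proposition 5.2

Throughout, $t_0$ exceeds a sufficiently large absolute constant. With $K$ as in Lemma 6.4, let
$$b(t)=3Kb_t,\qquad\rho=\frac1{36K^4},\qquad\mathcal T=\Big\{t\in[t_0,t_1]:\Gamma(t)\le\frac{\ell(t)}{9K^3}\Big\}.$$
Fix $t\in\mathcal T$, and write $b=b(t)$ and $n=n(t)$. Then $n\ge m$, and $B_n^2\le2t$ by (6.6).

We first show that $\tau\le n$ with high $Q_b$-probability. We have $\phi(B_n^2)\le3\sqrt{\ell(t)}$, $bB_n\ge3K\sqrt{\ell(t)}$ and
$$D_n(b)\le81K^4\Gamma(t)\le9K\ell(t)\le b^2B_n^2/K .$$
Lemma 6.4(a) with $x=3\sqrt{\ell(t)}$ gives $Q_b(\tau\le n)\ge1-A/\ell(t)$.

Next we bound the probability of an early crossing. Take $x=\sqrt{\ell(t)}/2$, so that $bB_\tau\le x/K$ means $B_\tau^2\le\rho t$. If $1/x<bB_\tau\le x/K$, then $B_\tau^2\ge\sqrt t$, and so $Z_\tau\ge\sqrt{\ell(\sqrt t)}\ge x$. By Lemma 6.4(b),
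$$Q_b(B_\tau^2\le\rho t)\le P(B_\tau^2\le t_1)+A/\sqrt{\ell(t)}.$$
Combining the two estimates, we get
$$Q_b(\rho t<B_\tau^2,\ \tau\le n)\ge p:=P(B_\tau^2>t_1)-A/\sqrt{\ell(t_0)}.$$
We may suppose that $p>0$. By (6.7), (6.8) and the monotonicity of $\Psi_j(b)$ in $j$,
$$E\big[Y_\tau(b(t));\ \rho t<B_\tau^2\le2t\big]\ge p\,\Psi_n(b)\ge p\,e^{-A\Gamma(t)}.\tag{8.1}$$

We claim that, for every outcome with $\tau<\infty$,
$$\int_{t_0}^{t_1}w(2t)\,Y_\tau(b(t))\,I_{\{\rho t<B_\tau^2\le2t\}}\frac{dt}t\le A.\tag{8.2}$$
Put $s=B_\tau^2$, and suppose that the integrand is not identically zero. Then $B_m^2\le\sqrt{t_0}<s\le2t_1$, so $\tau>m$. Lemma 6.1 gives $Z_\tau^2\le\phi^2(s)+3$. Where the indicator equals 1,
$$w(2t)\le w(s),\qquad b(t)\ge\frac{\sqrt{\ell(s)/s}}A,\qquad\frac{d\ln b(t)}{d\ln t}\le-\frac13 .$$
Changing variables to $b$, we bound the integral in (8.2) by
$$Aw(s)\sqrt{\frac s{\ell(s)}}\int_{-\infty}^\infty e^{bS_\tau-b^2W_\tau^2/2}\,db=A\sqrt{2\pi}\,\frac{\phi(s)}{\sqrt{\ell(s)}}\,\frac{B_\tau}{W_\tau}\,e^{(Z_\tau^2-\phi^2(s))/2}.$$
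The right side is bounded by an absolute constant, as claimed.

By (8.1), (8.2) and Fubini's theorem,
$$p\int_{\mathcal T}w(2t)e^{-A\Gamma(t)}\frac{dt}t\le A.$$
We may take the constant in the exponent to be at least $18K^3$. Then $e^{-A\Gamma(t)}\le(\ln t)^{-2}$ on $[t_0,t_1]\setminus\mathcal T$, so this set adds at most 1 to the integral. Since $p\le1$, inequality (5.3) follows. □

## 9. Proof of Theorem 2.4

Fix $y$. Put $\lambda=e^{-y}$ and $x=x(T,y)$, and let
$$\tau=\inf\{n\ge1:Z_n>x\},\qquad G=\{B_\tau^2\le T\}=\{M_T>y\}.$$
Limits are taken as $T\to\infty$. Constants $C$ may depend on $y$ and $B_1$, but not on $T$. By (5.2) and (5.4), for large $T$ and all $t>0$,
$$P\big(Z_n\ge\sqrt{x^2-3}\text{ for some }n\in I_t\big)\le C/\ln T.\tag{9.1}$$

We use a mixture that is nearly constant on the boundary. On $G$ define
$$\Xi=\int_0^1\lambda e^{\lambda(s-1)}Y_\tau(T^{-s/2})\,ds .$$
Let $q(s)=E[Y_\tau(T^{-s/2});G]$. By (6.8), $q(s)\le1$, and hence
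$$E[\Xi;G]=\int_0^1\lambda e^{\lambda(s-1)}q(s)\,ds\le1-e^{-\lambda}.\tag{9.2}$$

*Step 1: the value of $\Xi$.* Write $W_\tau^2=T^u$, and let $\bar u$ be the point of $[0,1]$ nearest to $u$. Substitute $v=T^{(u-s)/2}$. Then $Y_\tau=\exp(vZ_\tau-v^2/2)$, and $x<Z_\tau\le\sqrt{x^2+3}$ by Lemma 6.1. By (5.4),
$$\lambda\,|ds|=(1+o(1))\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\,\frac{|dv|}v .$$
We split the integral into three ranges. All the following estimates are uniform on $G$.

- If $v\le x^{-2}$, then $Y_\tau=1+o(1)$. This range is $s\ge u+4\ln x/\ln T$, and it contributes $1-e^{\lambda(\bar u-1)}+o(1)$.
- If $v>x^{-2}$ and $|v-Z_\tau|>\sqrt x$, write $Y_\tau=\exp\{Z_\tau^2/2-(v-Z_\tau)^2/2\}$. This range contributes $O(x^3e^{-x/2})=o(1)$.
- If $|v-Z_\tau|\le\sqrt x$, then $v\sim x$ and $s=u+o(1)$. This range contributes at most $e^{\lambda(\bar u-1)}e^{(Z_\tau^2-x^2)/2}+o(1)$. Equality holds when $\eta\le u\le1-\eta$, for any fixed $\eta>0$.

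Consequently,
$$\Xi\le e^{(Z_\tau^2-x^2)/2}+o(1)\ \text{ on }G,\qquad\Xi\ge1-o(1)\ \text{ on }G\cap\{\eta\le u\le1-\eta\}.\tag{9.3}$$

Cover $[B_1^2,T]$ by $O(\ln T)$ intervals $[t,4t]$. By (5.1), the event $G\cap\{W_\tau^2>RB_\tau^2\}$ has probability $o(1)$. On the rest of $G$ we have $\ln B_\tau^2/\ln T=u+o(1)$. Hence (9.1) gives
$$P(G,\ u\notin[\eta,1-\eta])\le C\eta+o(1).$$
Since $\eta$ is arbitrary, (9.3) yields
$$P(G)\le E[\Xi;G]+o(1).\tag{9.4}$$
Together with (9.2), this proves (2.2).

*Step 2: (i) implies (ii).* Since $H(T)/\ln T=\int_0^1e^{-\Gamma(T^s)}ds$, condition (i) says that
$$\Gamma(T^s)\to0\quad\text{in Lebesgue measure on }0<s<1.\tag{9.5}$$
For fixed $c>0$, replacing $T^s$ by $cx^2T^s$ translates $s$ by $o(1)$. It therefore does not affect (9.5).

We first show that the overshoot is negligible. Fix $\eta>0$. Suppose that $\tau=n$ and $Z_n>x+\eta/x$. By Lemma 6.1, the two independent events
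$$Z_{n-1}\ge\sqrt{x^2-3}\qquad\text{and}\qquad|X_n|\ge\eta B_n/(2x)$$
both occur. The first has probability at most $C/\ln T$, by (9.1). Sum over $n$ and apply Markov's inequality to the second. Using (9.1) once more for the bound 1 in the minimum, we obtain
$$P\big(t/4\le B_\tau^2<t,\ Z_\tau>x+\eta/x\big)\le\frac C{\ln T}\min\Big\{1,\frac{D_{n(t)}(x/\sqrt t)}{\chi(\eta/4)}\Big\}.$$
Integrate this against $dt/t$ over $(B_1^2,4T]$. For each fixed $c>0$ and large $T$, we have $D_{n(t)}(x/\sqrt t)\le A\Gamma(t)$ on $[T^c,4T]$. Thus (9.5) gives $P(G,\ Z_\tau>x+\eta/x)\to0$. Since $Z_\tau^2-x^2\le3$ and $\eta$ is arbitrary, (9.3) implies
$$E[\Xi;G]\le P(G)+o(1).\tag{9.6}$$

It remains to show that $q\to1$ in measure. For $\eta\le s\le1-\eta$, let $b=T^{-s/2}$, $t=K^2x^2T^s$ and $n=n(t)$. Then $bB_n\ge Kx$, and $D_n(b)\le A\Gamma(t)$ for large $T$. If $\Gamma(t)\le1$ and $T$ is large, then $B_n^2\le2t\le T$ by (6.6), and Lemma 6.4(a) applies. By (6.7) and (6.8),
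$$q(s)\ge\Psi_n(b)\,Q_b(\tau\le n)\ge e^{-A\Gamma(t)}(1-A/x^2).$$
So $q\to1$ in measure. Now (9.2), (9.4) and (9.6) give $P(G)\to1-e^{-\lambda}$, which is (ii).

*Step 3: (iii) implies (i).* Let $y$ be as in (iii), so that $P(G)\to1-e^{-\lambda}$. By (9.2) and (9.4), $q\to1$ in measure.

For $\eta\le s\le1-\eta$, let $b=T^{-s/2}$, $t=x^2T^s/K^2$ and $n=n(t)$. The event $\tau<n$ implies $bB_\tau<x/K$. By Lemma 6.4(b),
$$Q_b(\tau\ge n)\ge1-P(G)-A/x=e^{-\lambda}-o(1).$$
For large $T$ we have $b\ge b_t/K$, and hence $\Psi_n(b)\le e^{-\Gamma(t)/A}$. By (6.8) and the monotonicity of $\Psi_j(b)$,
$$q(s)\le Q_b(\tau<n)+\Psi_n(b)Q_b(\tau\ge n)\le1-\big(1-e^{-\Gamma(t)/A}\big)\big(e^{-\lambda}-o(1)\big).$$
Therefore $\Gamma(x^2T^s/K^2)\to0$ in measure. This is equivalent to (9.5), and so to (i). The implication from (ii) to (iii) is immediate. □
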